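# The worst-case cost of pattern formation by intrinsic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Liu and Hu showed that a linear quadratic controller acting on $m$ leaders forms a prescribed sign pattern in a Laplacian network of $n$ agents. This paper determines how large the optimal cost can be under their assumptions, on graphs with unit weights. For a fixed degree bound of at least three, the worst case is $\exp(\Theta((n-m)^2))$. The lower bound holds on trees, for every control strategy and every admissible connected set of at most $m$ leaders. Without a degree bound, the worst case over all $m<n$ is $\exp(\Theta(n^2\log n))$. If the leaders need not be connected, adding $m$ well-placed leaders to any admissible bounded-degree instance with a follower reduces the centralized cost to $\exp(O((n/m)^2))$, and this order is also sharp. The lower bounds require $n-m$, $n$ and $n/m$, respectively, to exceed a constant, and the trees have odd order.

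## 1. Introduction

In a leader-follower network, inputs act on a few agents and reach the others through the coupling. Controllability of such networks has been studied extensively (cf. Rahmani et al., 2009). Li et al. (2025) used it to generate sign patterns such as stripes. They attach an integrator to each leader and minimize a quadratic index whose state term vanishes on all multiples of the pattern. Under an equilibrium condition, controllability and observability, the optimal trajectory converges to such a multiple. When the leaders induce a connected graph, observers give a distributed strategy. These results are qualitative, and they leave open what the optimal cost is.

Quantitative results on network control suggest a cost exponential in $n/m$. Pasqualetti et al. (2014) and Olshevsky (2016) derived lower bounds on control energy from eigenvalue locations. For a fixed spectral region, those bounds are exponential in $n/m$. Yan et al. (2015) proposed the scaling law $e^{n/m}$ and supported it on model and real networks. See Ballotta et al. (2026) for a recent survey. With arbitrary real weights there is no uniform upper bound, because a controllable system can be arbitrarily close to an uncontrollable one. The model of Li et al. is different. Its weights are one, and its equilibrium condition makes the system matrix integral. A worst case therefore exists.

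In this paper, we show that this worst case is much larger than exponential, and that the connectivity required of the leaders can prevent additional leaders from reducing it. Let $\Delta\ge2$ bound the degrees, and suppose there is at least one follower. The contributions are as follows.

1. Under the assumptions of Li et al., the optimal cost is at most $\Delta^{O((n-m)^2)}$.
2. For odd $n$ and large $n-m$, there is a tree of maximum degree three on which one leader satisfies all their assumptions, yet every admissible connected set of at most $m$ leaders costs $2^{\Omega((n-m)^2)}$. This remains true if control effort is free. For $m=1$, the optimal strategy can also produce a pattern of amplitude $2^{\Omega(n^2)}$ from a unit initial state.
3. For large $n$, there are graphs of unbounded degree that satisfy all the assumptions and cost $n^{\Omega(n^2)}$.
4. If connectivity of the leaders is dropped, at most $m$ additional leaders always bring the centralized cost down to $\Delta^{O(\Delta(n/m)^2)}$. For odd $n$ and large $n/m$, trees show that the square cannot be improved.

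The lower bounds come from raising an exponentially small number to a power linear in $n$. This idea underlies the polynomials with close roots of Mignotte (1982) and the nonsymmetric integer matrices with close eigenvalues of Abrams et al. (2022). Here it must be realized by a symmetric Laplacian that is controllable and supports a pattern. For the fourth result, we first shorten the controllability index by a rational approximation argument. We then count small singular values through an integer determinant, as in Lück (1994), and remove them by sparsification (Batson et al., 2012).

Section 2 recalls the model and defines the costs. Section 3 proves the first three results, and Section 4 proves the fourth. Section 5 evaluates the bounds on examples.

## 2. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ vertices, neighbor sets $\mathcal N_i$, Laplacian $L$, and degrees at most $\Delta$, where $\Delta\ge2$. For a leader set $S\subseteq\mathcal V$, let $B=B_S$ have the unit vectors $e_i$, $i\in S$, as columns. The other agents are followers. Norms are Euclidean or spectral, and $C$ denotes an absolute constant that may change from line to line.

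Fix $a\in\mathbf R$ and a sign vector $\alpha\in\{\pm1\}^n$, and put $A=aI-L$. The problem of Li et al. (2025) is

$$
\min_v\ J=\frac12\int_0^\infty\big(\|v\|^2+x^TQx\big)\,dt,\qquad \dot x=Ax+Bz,\quad \dot z=v, \tag{1}
$$

where

$$
x^TQx=\sum_{\{i,j\}\in\mathcal E}(\alpha_ix_i-\alpha_jx_j)^2 .
$$

We write the dynamics as $\dot{\bar x}=\bar A\bar x+\bar Bv$ with $\bar x=(x,z)$, and put $\bar Q=\operatorname{diag}(Q,0)$. Their assumptions are the following.

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** $A\alpha$ lies in the range of $B$.

**Assumption 3.** $(L,B)$ is controllable and $(L,Q)$ is observable.

**Assumption 4.** The subgraph induced by $S$ is connected.

We call $S$ *admissible* if Assumptions 1–3 hold. Every superset of an admissible set is admissible.

For admissible $S$, the optimal control is $v=-\bar B^TP\bar x$ and the optimal value is $\frac12\bar x(0)^TP\bar x(0)$. Here $P$ is the smallest positive semidefinite solution of

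$$
\bar A^TP+P\bar A-P\bar B\bar B^TP+\bar Q=0 \tag{2}
$$

(Trentelman et al., 2001). Li et al. prove that the closed loop converges exponentially to an equilibrium with $x=p\alpha$. The amplitude $p$ depends linearly on $\bar x(0)$. They use Assumption 4 only for the distributed strategy.

**Definition 1.** The *cost* and the *unavoidable pattern error* of $S$ are

$$
J^*(S)=\sup_{\|\bar x(0)\|\le1}\ \inf_v J,\qquad
E^*(S)=\sup_{\|x(0)\|\le1}\ \inf_u\ \frac12\int_0^\infty x^TQx\,dt .
$$

In the second expression, $\dot x=Ax+Bu$ and $u$ is any locally integrable input.

Clearly $E^*(S)\le J^*(S)$. Our lower bounds are on $E^*$. They therefore apply to every strategy, centralized or distributed, linear or nonlinear, with or without integrators.

Let $d_i^-$ be the number of neighbors $j$ of $i$ with $\alpha_j=-\alpha_i$.

**Lemma 1.** *Assumption 2 holds if and only if $a=2d_i^-$ for every follower $i$. In that case*

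$$
(Ax)_i=\sum_{j\in\mathcal N_i}\alpha_j(\alpha_jx_j-\alpha_ix_i)\qquad(i\notin S), \tag{3}
$$

*and, if a follower exists, $A$ is an integer matrix with $\|A\|\le2\Delta$. Under Assumption 1, $(L,Q)$ is observable if and only if the numbers $d_i^-$, $i\in\mathcal V$, are not all equal.*

**Proof.** The first claim follows from $(L\alpha)_i=2d_i^-\alpha_i$. Substituting $a=\sum_{j\in\mathcal N_i}(1-\alpha_i\alpha_j)$ gives (3). Both $a$ and the spectrum of $L$ lie in $[0,2\Delta]$, which gives the norm bound. On a connected graph, $\ker Q$ is spanned by $\alpha$. Observability therefore fails exactly when $\alpha$ is an eigenvector of $L$. ∎

We treat the problem in two steps.

**Step 1.** Determine the worst-case order of $\log J^*$ under Assumptions 1–4.

**Step 2.** Determine how far it can be reduced by adding leaders when Assumption 4 is dropped.

## 3. The cost of the optimal control strategy

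We begin with the upper bound. For $q\ge1$, define

$$
\mathcal K_q(S)=[B,AB,\dots,A^{q-1}B],\qquad \sigma_q(S)=\min_{\|w\|=1}\|\mathcal K_q(S)^Tw\| .
$$

If $\|A\|\le 2\Delta$, then $\|\mathcal K_q(S)\|\le(2\Delta+1)^q$.

**Lemma 2.** *If $\|A\|\le2\Delta$ and $\sigma=\sigma_q(S)>0$, then $J^*(S)\le\Delta^{Cq}(1+\sigma^{-2})$.*

**Proof.** Let $\|(x_0,z_0)\|\le1$ and $\eta=(A+I)^q\big((A+I)x_0+Bz_0\big)$. Choose $c_0,\dots,c_{q-1}$ with $\sum_jA^jBc_j=\eta$ and $\|c_j\|\le\|\eta\|/\sigma$. Define $z$ by its Laplace transform

$$
\hat z(s)=\frac{z_0}{s+1}-\frac{\sum_{j<q}s^jc_j}{(s+1)^{q+1}} .
$$

Then $z(0)=z_0$ and

$$
\hat v(s)=s\hat z(s)-z_0=-\frac{z_0}{s+1}-\frac{\sum_{j<q}s^{j+1}c_j}{(s+1)^{q+1}} .
$$

Write $(s+1)^{q+1}(x_0+B\hat z(s))=\sum_{i=0}^{q+1}s^iy_i$. The choice of $\eta$ gives $\sum_iA^iy_i=0$. Subtracting this zero sum and dividing by $sI-A$, we obtain

$$
\hat x(s)=\sum_{i=1}^{q+1}\sum_{j=0}^{i-1}\frac{s^j}{(s+1)^{q+1}}\,A^{i-1-j}y_i .
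$$

For $0\le j\le q$, the function $s^j/(s+1)^{q+1}$ has $H^2$ norm at most one. Moreover,

$$
\|\eta\|\le2(2\Delta+1)^{q+1},\qquad \sum_i\|y_i\|\le2^{q+2}+q\|\eta\|/\sigma .
$$

Thus the $L^2$ norms of $x$ and $v$ are at most $\Delta^{Cq}(1+\sigma^{-1})$. Since $\|Q\|\le2\Delta$, the claim follows. ∎

**Theorem 1.** *Under Assumptions 1–3, if $|S|=m<n$, then*

$$
J^*(S)\le\Delta^{C(n-m)^2}.
$$

**Proof.** Put $f=n-m$, $q=f+1$ and $M=(2\Delta+1)^q$. The rank of $\mathcal K_j(S)$ starts at $m$ and increases strictly until it reaches $n$. Hence $\mathcal K=\mathcal K_q(S)$ has full row rank. Listing the leaders first,

$$
\mathcal K=\begin{bmatrix}I_m&X\\0&Y\end{bmatrix},
$$

where $Y$ is an integer matrix with $f$ independent rows. Since $\det(YY^T)\ge1$ and $\|Y\|\le M$, the smallest singular value of $Y$ is at least $M^{1-f}$.

For $w=(w_l,w_f)$, we have $\|w_l\|\le\|\mathcal K^Tw\|$ and $\|Y^Tw_f\|\le(1+M)\|\mathcal K^Tw\|$. Therefore $\sigma_q(S)\ge M^{-f}/3$, and Lemma 2 completes the proof. ∎

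We now show that the square in Theorem 1 is necessary. The next lemma is a version of the principle that unstable zero dynamics limit performance even when control is free (cf. Seron et al., 1999).

**Lemma 3.** *Let Assumption 2 hold. Suppose that $\|w\|=1$, that $\lambda>0$, and that $w$ and $r=(A-\lambda I)w$ vanish on $S$. If $\|r\|\le\varepsilon$ with $\varepsilon>0$, then every input satisfies*

$$
\frac12\int_0^\infty x^TQx\,dt\ \ge\ \frac{\lambda\,\big(w^TAx(0)\big)^2}{2\Delta\varepsilon^2}. \tag{4}
$$

*If also $w^Tr=0$, then $E^*(S)\ge\lambda^3/(2\Delta\varepsilon^2)$.*

**Proof.** Let $E$ be the left side of (4), and assume it is finite. By (3) and the Cauchy–Schwarz inequality, the follower states $x_f$ satisfy $\|\dot x_f\|^2\le2\Delta\,x^TQx$.

Put $\zeta=w^TAx$. Since $B^Tw=0$, we have $\zeta=w^T\dot x$, so $\zeta\in L^2$. Also $\dot\zeta=\lambda\zeta+r^T\dot x$. A square integrable solution of this equation must satisfy

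$$
\zeta(0)=-\int_0^\infty e^{-\lambda t}\,r^T\dot x\,dt .
$$

Hence $\zeta(0)^2\le\frac{\varepsilon^2}{2\lambda}\cdot4\Delta E$, which is (4). For the last claim, take $x(0)=w$. ∎

We need $r$ to be extremely small while the network remains controllable. Both of our constructions use combs.

A *comb* is a tree consisting of a path $1,\dots,N$, called the spine, and at most one further path, called a tooth, attached by its end to each spine vertex. Let $H$ be a real symmetric matrix indexed by the comb, whose off-diagonal entries are $-1$ on edges and $0$ elsewhere. Let $T_j$ be its block on the tooth at $j$, ordered starting from the spine.

We call $j$ *blocking at $\nu$* if $\nu$ is an eigenvalue of $T_j$. For other $j$, put

$$
d_j(\nu)=H_{jj}-\nu-\big[(T_j-\nu I)^{-1}\big]_{11},
$$

omitting the last term if there is no tooth. We write $w_j$ for the spine entries of a vector $w$, with $w_0=w_{N+1}=0$.

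**Lemma 4.** *Let $Hw=\nu w$ and $\|w\|=1$.*

*(i) If $j$ is blocking, then $w_j=0$. Otherwise*

$$
w_{j-1}+w_{j+1}=d_j(\nu)\,w_j. \tag{5}
$$

*(ii) If $w_1=0$, there is a blocking vertex $j<N$ with $w_{j+1}\ne0$.*

*(iii) If $\theta\ge1$ and the first $K<N$ spine vertices are nonblocking with $|d_j(\nu)|\ge\theta+1$, then $|w_1|\le\theta^{-K}$.*

**Proof.** The entries $y$ on the tooth at $j$ satisfy $(T_j-\nu I)y=w_je_1$. Since $T_j$ is tridiagonal with nonzero off-diagonal entries, each of its eigenvectors has a nonzero first entry. At a blocking vertex, multiplication by such an eigenvector gives $w_j=0$. At any other vertex, eliminating $y$ gives (5).

For (ii), suppose first that all spine entries vanish. The spine equations then force the first entry of each tooth to vanish, and the tooth equations give $w=0$, which is excluded. So let $j+1$ be the first spine vertex with a nonzero entry. The equation at $j$ shows that $j$ carries a tooth with $y\ne0$. Since $w_j=0$, we have $T_jy=\nu y$.

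For (iii), induction in (5) gives $|w_{j+1}|\ge\theta|w_j|$ for $1\le j\le K$. ∎

We can now define the trees. A spine vertex has *type* $0$, $1$ or $2$ according to the number of vertices in its tooth.

**Definition 2.** A *cell* is one type-1 vertex followed by 18 type-0 vertices. A *unit* consists of $2k$ type-2 vertices, then $k$ cells, then $2k$ type-2 vertices, together with their teeth. For odd $\ell\ge1$, the tree $\mathcal T(\ell,k,h)$ consists of a *stem* of $\ell$ type-0 vertices followed by $h$ units. It has $n=\ell+32kh$ vertices and maximum degree three.

To define the pattern, match the vertices as follows:

- match the two vertices of each type-2 tooth;
- match each type-1 vertex with its tooth;
- match consecutive pairs in each run of $2k$ type-2 vertices, in each run of 18 type-0 vertices, and among the stem vertices $2,\dots,\ell$.

Only vertex 1 is unmatched. Let $\alpha_1=1$, and let $\alpha$ change sign exactly across the matched edges. Take $a=2$. Then

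$$
A\alpha=2e_1. \tag{6}
$$

For $H=L$, the coefficients in (5) at interior spine vertices of the three types are

$$
d^{(0)}=2-\nu,\qquad d^{(1)}=3-\nu-\frac1{1-\nu},\qquad d^{(2)}=3-\nu-\frac{1-\nu}{\nu^2-3\nu+1}. \tag{7}
$$

At either end of the spine, the coefficient is smaller by one.

The cells will create an eigenvalue exponentially close to a pole of $d^{(2)}$. Each type-2 vertex will then attenuate the eigenvector by an exponentially large factor.

**Lemma 5.** *On $\mathcal T(\ell,k,h)$ with this pattern, $S$ is admissible if and only if $1\in S$.*

**Proof.** By (6), Assumption 2 holds exactly when $1\in S$. Observability follows from Lemma 1. By the Hautus test, it remains to show that no eigenvector of $L$ vanishes at vertex 1.

Suppose $Lw=\nu w$ with $\|w\|=1$ and $w_1=0$. By Lemma 4, there is a blocking vertex $j$ with $w_j=0$ and $c=w_{j+1}\ne0$.

*Case 1: $j$ has type 2.* Then $\tau=1-\nu$ satisfies $\tau^2+\tau=1$, and (7) gives $d^{(0)}=1+\tau$ and $d^{(1)}=1$. All type-2 spine entries vanish, so $j+1$ is the first vertex of a run of $k$ cells. By (5), the 20 spine entries starting at $j+1$ are

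$$
c\,(1,1,\tau,0,-\tau,\ \ -1,-1,-\tau,0,\tau,\ \ 1,1,\tau,0,-\tau,\ \ -1,-1,-\tau,0,\tau). \tag{8}
$$

A cell has 19 spine vertices, so it transforms the consecutive pair $(0,c)$ into $(0,\tau c)$. The type-2 vertex after the $k$ cells therefore has entry $\tau^kc\ne0$, a contradiction.

*Case 2: $j$ has type 1.* Then $\nu=1$, $d^{(0)}=1$ and $d^{(2)}=2$, and all type-1 spine entries vanish. From $j$ to $j+19$, the entries repeat $0,c,c,0,-c,-c$. Thus $w_{j+18}=0$ and $w_{j+19}=c$.

It follows that $j+19$ does not have type 1. It starts a run of type-2 vertices, whose entries are $c,2c,3c,\dots$. If this run is followed by a type-1 vertex, that vertex has entry $(4k+1)c\ne0$. If the run ends the spine, the last equation requires $(2k-1)c=2kc$. Both are contradictions. ∎

From now on, $\tau=(\sqrt5-1)/2$ and $\nu_0=1-\tau$.

**Lemma 6.** *Let $k\ge10$. For each unit of $\mathcal T(\ell,k,h)$, there are a vector $w$ of norm one and $\lambda\in[1.6,1.63]$ such that $w$ and $r=(A-\lambda I)w$ have disjoint supports in that unit, and*

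$$
\|r\|^2\le\varepsilon^2:=2\tau^{k(2k-1)}.
$$

*Consequently, if $1\in S$ and some unit contains no leader, then*

$$
E^*(S)\ \ge\ \frac{\lambda^3}{6\varepsilon^2}\ \ge\ \frac13\tau^{-k(2k-1)}\ \ge\ 2^{k^2}. \tag{9}
$$

**Proof.** Remove from the unit its first and last spine vertices and their teeth. Let $H$ be the principal submatrix of $L$ on the remaining comb. All its spine coefficients are given by (7).

Define a vector $\psi$ on this comb as follows. On the spine of the $i$th cell, use the first 19 entries of (8) with $c=\tau^{i-1}$, and give its tooth the value $c/\tau$. On the tooth of the type-2 vertex just before the cells, use $(-1,-1/\tau)$. Set all other entries to zero.

Every equation of $(H-\nu_0I)\psi=0$ holds except at the last spine vertex of the last cell, where the error is $\tau^k$. Since $\|\psi\|\ge1$, the matrix $H$ has an eigenvalue $\nu$ with

$$
|\nu-\nu_0|\le\tau^k<0.01 .
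$$

Let $w$ be a corresponding eigenvector of norm one.

If $\nu=\nu_0$, both end entries of $w$ on the spine vanish by Lemma 4(i). Otherwise, $1-\nu\ge0.6$, and the other root of $\nu^2-3\nu+1$ is within $2.25$ of $\nu$. Hence, for $k\ge10$,

$$
|d^{(2)}(\nu)|\ge\tfrac14\tau^{-k}-3\ge\tau^{-k/2}+1 .
$$

Apply Lemma 4(iii) from each end with $K=2k-1$. Both end entries are at most $\tau^{k(2k-1)/2}$ in absolute value.

Extend $w$ by zero and put $\lambda=2-\nu$. Then $r$ is supported on the two removed spine vertices, where it equals the adjacent end entries of $w$. This proves the first claim. Inequality (9) follows from Lemma 3 with $\Delta=3$, using $\lambda^3\ge4$ and $\tau^{-k(2k-1)}\ge\tau^{-1.9k^2}\ge2.4^{k^2}$. ∎

**Theorem 2.** *Let $n$ be odd, $m\ge1$ and $k=\lfloor(n-m)/32\rfloor\ge10$. There are a tree with $n$ vertices and maximum degree three and a nonconstant pattern for which, with $a=2$, the following hold.*

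*(i) For each $1\le j\le m$, some set of $j$ leaders satisfies Assumptions 1–4.*

*(ii) Every set $S$ of at most $m$ leaders satisfying Assumptions 2 and 4 has $J^*(S)\ge E^*(S)\ge2^{k^2}$.*

**Proof.** Take $\mathcal T(\ell,k,1)$ with $\ell=n-32k$, which is odd and at least $m$. By Lemma 5, the sets $\{1,\dots,j\}$ prove (i). A set as in (ii) contains vertex 1 and is connected, so it lies in the stem. Now apply (9). ∎

Theorems 1 and 2 complete Step 1 for bounded degree. Without a degree bound, Theorem 1 gives $\exp(O(n^2\log n))$. The logarithm is also necessary.

**Theorem 3.** *Let $k=\lfloor(n-13)/15\rfloor\ge2$. There is an instance with $n$ agents, $12k+4$ of them followers, that satisfies Assumptions 1–4 and has $E^*(S)\ge k^{k^2}/(2n)$.*

**Proof.** We first define a comb matrix $H$. The first $k+1$ spine vertices each carry a one-vertex tooth, and all diagonal entries on this part are zero. They are followed by $k$ triples of spine vertices with diagonal entries $0,k,0$. The first vertex of each triple carries a one-vertex tooth with diagonal entry $-k$. The comb has $6k+2$ vertices.

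Blocking occurs only at $\nu=0$ and $\nu=-k$.

- At $\nu=0$, a triple has coefficients $1/k,k,0$ and transforms $(0,c)$ into $(0,-c/k)$. After $k$ triples, $c\ne0$ contradicts $w_{N+1}=0$.
- At $\nu=-k$, the two vertices after a blocking vertex have coefficients $2k,k$. Starting from $(0,c)$, the entry at the next blocking vertex, or at $N+1$, is $(2k^2-1)c$. This again forces $c=0$.

By Lemma 4(ii), no eigenvector of $H$ vanishes at spine vertex 1.

We next realize $H$ inside a Laplacian. Take two copies of the comb as followers. Arrange the remaining agents, at least $3k+9$ in number, in a path of leaders. Call two leaders *ports*, and label $3k+7$ others $g_1,\dots,g_{3k+7}$. Join one port to spine vertex 1 of the first copy, and the other port to that of the second.

Each follower now has degree between one and three. Join both copies of each comb vertex $i$ to $g_1,\dots,g_{b_i}$, choosing $b_i$ so that their degrees become $H_{ii}+2k+8$. This gives $k+5\le b_i\le3k+7$. Set $a=2k+10$, and let $\alpha=-1$ on $g_1,\dots,g_{k+5}$ and $\alpha=1$ elsewhere.

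Assumptions 1 and 4 are clear. Each follower has $d_i^-=k+5$, while each port has $d_i^-\le2$. Lemma 1 therefore gives Assumption 2 and observability. The block of $A$ on each copy is $2I-H$. If an eigenvector of $L$ vanishes on the leaders, the port equations make it vanish at spine vertex 1 of both copies. It then vanishes everywhere, which proves controllability.

Finally, let $H'$ be $H$ with spine vertex 1 and its tooth deleted. Define $\psi$ to be $(c,c/k,0)$ on the $i$th triple and $-c/k$ on its tooth, where $c=(-1/k)^{i-1}$. Put $\psi=-1$ on the tooth just before the first triple, and zero elsewhere. Then $\|H'\psi\|=k^{-k}$ and $\|\psi\|\ge1$. So $H'$ has an eigenvector $y$ of norm one with eigenvalue $|\nu|\le k^{-k}$.

If $\nu\neq0$, the first $k$ spine coefficients of $H'$ equal $1/\nu-\nu$. Their absolute value is at least $k^k-1\ge k^{k/2}+1$. By Lemma 4(iii), or by Lemma 4(i) if $\nu=0$, the first spine entry of $y$ is at most $k^{-k^2/2}$ in absolute value.

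Let $w$ equal $y/\sqrt2$ on one copy and $-y/\sqrt2$ on the other, extended by zero. Put $\lambda=2-\nu\ge1$. In $r=(A-\lambda I)w$, the contributions of the two copies cancel at every $g_i$. Thus $r$ is supported on the two deleted spine vertices, which are followers, and $\|r\|\le k^{-k^2/2}$. Lemma 3 with $\Delta=n$ completes the proof. ∎

The intrinsic index leaves the amplitude $p$ free. On our trees, the optimal strategy turns the large transient into a large permanent amplitude.

**Theorem 4.** *On $\mathcal T(1,k,1)$, with $k\ge10$, $n=32k+1$ and $S=\{1\}$, there is an initial state with $\|x(0)\|=1$ and $z(0)=0$ whose optimal trajectory converges to $p\alpha$ with*

$$
p^2\ge\frac{2^{k^2}}{32n^4}.
$$

**Proof.** Take $w$ and $\lambda$ from Lemma 6. The component of $w$ in the eigenspaces of $A$ with eigenvalue below 1 has norm at most $\|r\|/0.6<1/2$. So $A$ has an eigenvector $\phi$ of norm one, with eigenvalue $\lambda'\in[1,2]$ and $(w^T\phi)^2\ge1/(2n)$.

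Let $\bar x_0=(\phi,0)$. By (4) and (9), its optimal cost satisfies $J\ge2^{k^2}/(8n)$. Put $F=\bar B^TP$. Since $\bar A\bar x_0=\lambda'\bar x_0$, equation (2) gives

$$
(F\bar x_0)^2=2\lambda'\bar x_0^TP\bar x_0+\phi^TQ\phi\ge4J .
$$

The optimal control satisfies

$$
R(s)\hat v(s)=-\frac{F\bar x_0}{s-\lambda'},\qquad R(s)=1+F(sI-\bar A)^{-1}\bar B. \tag{10}
$$

The matrix $A$ is invertible. Indeed, by (6) any null vector vanishes at vertex 1, and it is then zero by controllability. Equation (2) implies the return difference identity (Kalman, 1964). Using (6) and $Q\alpha=0$, it reads

$$
|R(\mathrm i\omega)|^2=1+\omega^{-2}\|Q^{1/2}(\mathrm i\omega I-A)^{-1}e_1\|^2
=1+\tfrac14\|Q^{1/2}(\mathrm i\omega I-A)^{-1}\alpha\|^2 .
$$

Thus $|R(0)|^2=1+\frac14y^TQy$, where $y=A^{-1}\alpha$. By (3), every follower $i$ satisfies

$$
\sum_{j\in\mathcal N_i}\alpha_i\alpha_j(\alpha_jy_j-\alpha_iy_i)=1 .
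$$

Sum this identity over the subtree that an edge $\{i,j\}$ separates from vertex 1. The internal edges cancel, so $|\alpha_jy_j-\alpha_iy_i|\le n$. Hence $|R(0)|^2\le n^3$.

By (6), $\hat v(0)=z(\infty)=-2p$. Equation (10) at $s=0$ now gives $4p^2\ge J/n^3$, which proves the theorem. ∎

## 4. Leader placement without a connected leader graph

In Theorem 2, Assumption 4 confines the leaders to the stem. We now allow extra leaders anywhere. In this section, $m$ is the number of leaders added to an admissible set.

The exponent in Theorem 1 is a product of two factors: the depth of the Kalman matrix, and the number of singular values in the determinant estimate. For bounded degree, we reduce each factor to $O(n/m)$. The first reduction uses the sparsity of $A$.

**Lemma 7.** *Let $(A,B_{S_0})$ be controllable and let $g\ge1$ be an integer. There is $S_1\supseteq S_0$ with $|S_1\setminus S_0|\le n/g$ such that $\mathcal K_{(\Delta+2)g}(S_1)$ has full row rank.*

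**Proof.** Start from $S_0$. Add a vertex $i$ whenever $e_i,Ae_i,\dots,A^{g-1}e_i$ are linearly independent modulo the range of the current $\mathcal K_g$. Each addition raises its rank by $g$, so the process stops at a set $S_1$ after at most $n/g$ additions.

For every vertex $i$, there are now polynomials $\pi_i\ne0$ and $\beta_{il}$, all of degree less than $g$, with

$$
\pi_i(A)e_i=\sum_{l\in S_1}\beta_{il}(A)e_l. \tag{11}
$$

For $i\in S_1$, we use the trivial relation $e_i=e_i$.

Put $q=(\Delta+2)g$ and suppose $\mathcal K_q(S_1)^Tw=0$. Let $y(s)=(sI-A)^{-1}w$. Its expansion at infinity gives $y_l(s)=O(s^{-q-1})$ for $l\in S_1$.

For any polynomial $\pi$, the vector $(\pi(s)I-\pi(A))y(s)$ is polynomial. By (11) and the symmetry of $A$,

$$
\chi_i(s):=\pi_i(s)y_i(s)-\sum_{l\in S_1}\beta_{il}(s)y_l(s)
$$

is therefore a polynomial. Put $\rho_i=\chi_i/\pi_i$. Then $\rho_l=0$ for $l\in S_1$, and $\rho-y=O(s^{g-q-2})$. Consequently,

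$$
(sI-A)\rho(s)-w=O\big(s^{-(\Delta+1)g-1}\big).
$$

Each entry on the left involves at most $\Delta+1$ of the functions $\rho_i$. It is thus a rational function with a denominator of degree at most $(\Delta+1)(g-1)$. Such a function can decay at the displayed rate only if it is zero.

Hence $\rho=y$, so $y_l$ vanishes identically for every $l\in S_1$. This means that $B_{S_1}^TA^jw=0$ for all $j$, and controllability gives $w=0$. ∎

For the second reduction, we use the following known result. It is the dual set spectral sparsification lemma of Boutsidis et al. (2014), with the standard basis as the second set. See also Avron and Boutsidis (2013).

**Lemma 8** (Boutsidis et al., 2014)**.** *Let $\mathcal Y\subset\mathbf R^n$ be a subspace of dimension $b$, and let $\mu$ be an integer with $b<\mu\le n$. There is $S_2\subseteq\mathcal V$ with $|S_2|\le\mu$ such that*

$$
\|B_{S_2}^Ty\|\ge\frac{1-\sqrt{b/\mu}}{1+\sqrt{n/\mu}}\,\|y\|\qquad(y\in\mathcal Y).
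$$

**Theorem 5.** *Let $S_0\ne\mathcal V$ satisfy Assumptions 1–3, and let $1\le m\le n$. There is an admissible set $S\supseteq S_0$ with $|S\setminus S_0|\le m$ and*

$$
J^*(S)\le\Delta^{C\Delta(n/m)^2}.
$$

**Proof.** For $m=1$, use Theorem 1. Otherwise put

$$
\mu=\lfloor m/2\rfloor,\qquad g=\lceil n/\mu\rceil,\qquad q=(\Delta+2)g,\qquad M=(2\Delta+1)^q .
$$

Lemma 7 gives a set $S_1$ with at most $\mu$ new leaders for which $\mathcal K_q(S_1)$ has full row rank. This matrix is integral, so the product of its $n$ singular values is at least one. Each of them is at most $M$.

Let $b$ of them be smaller than $\delta=M^{-4n/\mu}$. Then $\delta^bM^n\ge1$, so $b\le\mu/4$. Let $\mathcal Y$ be the span of the corresponding left singular vectors. Lemma 8 gives a set $S_2$ of at most $\mu$ vertices with

$$
\|B_{S_2}^Ty\|\ge\tfrac14\sqrt{\mu/n}\,\|y\|\qquad(y\in\mathcal Y).
$$

Take $S=S_1\cup S_2$. Write a vector as $w=w'+w''$, with $w'\in\mathcal Y$ and $w''\perp\mathcal Y$, and put $\theta=\|\mathcal K_q(S)^Tw\|$. The matrix $\mathcal K_q(S)$ contains the columns of $\mathcal K_q(S_1)$ and of $B_{S_2}$. Therefore

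$$
\|w''\|\le\theta/\delta,\qquad \|w'\|\le4\sqrt{n/\mu}\,(\theta+\theta/\delta).
$$

It follows that $\sigma_q(S)\ge\frac19\delta\sqrt{\mu/n}$. Since $n/\mu\le3n/m$ and $q\le12\Delta n/m$, Lemma 2 gives the claim. ∎

Theorem 5 shows that, for bounded degree, adding any fixed fraction of the agents as leaders gives a cost bounded independently of $n$. Its dependence on $n/m$ is sharp.

**Theorem 6.** *Let $n$ be odd, $m\ge1$ and $k=\lfloor(n-1)/(32(m+1))\rfloor\ge10$. There is an instance on a tree with $n$ vertices and maximum degree three in which one leader satisfies Assumptions 1–4, but every admissible set $S$ with $|S|\le m+1$, connected or not, has $E^*(S)\ge2^{k^2}$.*

**Proof.** Take $\mathcal T(\ell,k,m+1)$ with $\ell=n-32k(m+1)$. By Lemma 5, the set $\{1\}$ is admissible and every admissible set contains it. The remaining leaders, at most $m$ in number, miss one of the $m+1$ units. Now apply (9). ∎

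**Remark 1.** The same trees are hard to control under ordinary consensus dynamics $\dot x=-Lx+Bu$. Take $w$, $r$ and $\nu=2-\lambda>1/3$ from a unit without leaders. Then

$$
e^{-Lt}w=e^{-\nu t}w+\int_0^te^{-L(t-s)}e^{-\nu s}r\,ds,
$$

so $\|B^Te^{-Lt}w\|\le3\|r\|$. The controllability Gramian on $[0,T]$ thus has an eigenvalue at most $6T\,2^{-k^2}$. The scaling $e^{n/m}$ observed by Yan et al. (2015) is therefore not a worst-case law, even for unweighted trees with optimally placed leaders.

## 5. Numerical examples

The figures in this section are evaluations of the proved bounds, not simulation results.

First take $\mathcal T(1,k,1)$ with its single leader, so that Assumptions 1–4 hold. The middle bound in (9) gives the following values.

| $k$ | Number of agents | $E^*$ exceeds |
|---|---|---|
| 10 | 321 | $10^{39}$ |
| 20 | 641 | $10^{162}$ |
| 40 | 1281 | $10^{659}$ |

Doubling the network roughly quadruples the number of digits. By (4), the same values bound the expected pattern error from below when $x(0)$ is random with mean zero and identity covariance. For $k=40$, Theorem 4 gives a unit initial state from which the optimal strategy produces an amplitude above $10^{233}$.

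To see the effect of Assumption 4, take $\mathcal T(1,k,4)$ with $k\ge10$, which has $n=128k+1$ agents. Its first three units contain $69k$ spine vertices. An admissible connected leader set with at most $n/2$ agents therefore cannot reach the last unit, and it costs at least $2^{k^2}$. On the same tree, Theorem 5 achieves a cost bounded independently of $k$ by adding only $\lfloor n/100\rfloor$ leaders to vertex 1.

## 6. Concluding remarks

We have determined how far the guarantees of Li et al. (2025) can be made quantitative. For a fixed degree bound of at least three, and in the ranges stated above, their assumptions give a worst-case logarithmic cost of order $(n-m)^2$. No other controller and no other connected leader set of that size improves this order. When $m$ leaders may be added anywhere, the order becomes $(n/m)^2$.

The lower bounds apply to all strategies, whereas the upper bounds concern the centralized optimal strategy. A distributed observer for the leader sets of Theorem 5 would in general need communication links beyond the induced leader graph. The constants in the exponents, and the best dependence on $\Delta$ in Theorem 5, remain open.
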